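# The Limit Experiment of Debiased Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased machine learning turns the mean square rates of two black box learners into a confidence interval for one linear functional. An analyst often wants more, such as a band for a treatment effect curve, a test of its shape, or the welfare of the best treatment rule, together with an assurance that no method does better. We identify the experiment that underlies all of these problems. Locally, a sample accompanied by learners with mean square errors $r_\gamma$ and $r_\alpha$ is as informative as one observation of the curve in Gaussian white noise, to which an adversary adds a drift of size $(r_\gamma r_\alpha)^{1/2}$. The noise level and the size of the drift are exact to first order, for every bounded loss, whether or not the product rate condition holds. The reduction to white noise is an explicit algorithm with a finite sample total variation bound, and it extends to ill posed inverse problems. As a consequence, we obtain a necessary and sufficient condition for removing the drift, and an efficiency theory for local functionals.

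## 1 Introduction

This paper asks what can be learned about a causal curve $\theta(v)$ from a sample and two black box learners. For example, $\theta(v)$ could be the effect of a drug on patients of age $v$, and the learners could be neural networks that adjust for medical scans. Chernozhukov, Newey and Singh [9] prove a finite sample Gaussian approximation for one average or one value of such a curve. They establish efficiency for global functionals but not for local ones. Their theorem also leaves open what is possible for nonlinear features of the curve, and what is possible when the learners are too slow for its conditions.

We answer these questions together. The black box problem is asymptotically equivalent to observing
$$
dZ(v)=\{\theta(v)+b(v)\}\,dv+n^{-1/2}\varsigma(v)\,d\mathbb W(v),\qquad \|b\|\le (r_\gamma r_\alpha)^{1/2}. \tag{1}
$$
Here $\mathbb W$ is Gaussian white noise, and $\varsigma^2$ is the conditional variance of the doubly robust moment divided by the density of the covariate. The drift $b$ is unknown. It is measured in the same norm as the guarantees $(r_\gamma,r_\alpha)$ on the learners.

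The conceptual contribution is a sufficiency principle. An analyst who knows only the fitted learners and their error bounds loses nothing, in the minimax sense, by keeping only $V$ and the doubly robust moment. This holds for every decision problem about $\theta$ with bounded loss. Upper and lower bounds, including their constants, become calculations in (1).

The statistical contribution has three parts:

1. A finite sample map from the data to (1), for regression and instrumental variable functionals, with no symmetry or parametric assumption on the noise.
2. For regression functionals, a map from (1) back to the data, with the same constants.
3. The exact learning rates at which the drift $b$ can be removed.

## 2 Related work

Debiased machine learning combines doubly robust moments with sample splitting [8, 9]. Regressing the estimated moment on a low dimensional covariate yields oracle rates and uniform bands for particular series and kernel estimators [11, 17, 23]. Those results approximate the law of a chosen statistic. We approximate the experiment, in the sense of Le Cam [18], so the statistic may be chosen afterwards.

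A second literature studies structure agnostic models, in which only the errors of given learners are restricted [2, 15, 16]. It shows that the product of rates is unavoidable for many scalar functionals, up to constants. We use its model, along with the random sign mixtures found there and in [22]. Our conclusion covers entire curves, arbitrary bounded losses and exact constants. Access to the function classes behind the learners is additional information, which can improve on the product rate [13]. Gaussian models with bounded bias appear in the analysis of locally misspecified moments [1], and their linear minimax theory goes back to [10].

A third literature proves that nonparametric regression is equivalent to white noise. It treats Gaussian errors [4, 7, 21], known parametric families of errors [12], and unknown symmetric errors [6]. Doubly robust moments fall outside these settings, since they are skewed and biased in unknown ways. Our maps use two existing devices. One is the Poisson product estimator of an exponential; see [3]. The other is truncation of a signed kernel, which Lou, Bresler and Pananjady [20] use to pass from a Gaussian observation to a known family. The sign statistic in the proof of Corollary 5.1 is inspired by [5].

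## 3 Framework and examples

We observe $n$ independent copies of $O=(Y,W)$ with law $P$. The subvectors $W_1,W_2$ of $W$ both contain the covariate of interest $V\in[0,1]^d$. The formula $m(W,\gamma)$ is linear in $\gamma$, which ranges over a linear space $\Gamma$ of functions of $W_1$. All variables are square integrable. We say that $P$ has nuisances $(\gamma_P,\alpha_P)$ if $\gamma_P\in\Gamma$ and
$$
E\{Y-\gamma_P(W_1)\mid W_2\}=0,\qquad E\{m(W,\gamma)\mid V\}=E\{\alpha_P(W_2)\gamma(W_1)\mid V\}\quad(\gamma\in\Gamma).
$$
The regression case is $W_1=W_2=W$. The target is the curve
$$
\theta_P(v)=E\{m(W,\gamma_P)\mid V=v\}.
$$
Its values are the local functionals of [9].

**Example 3.1 (Heterogeneous treatment effect).** Let $W=(D,V,X)$ with binary $D$, and let $m(W,\gamma)=\gamma(1,V,X)-\gamma(0,V,X)$. With propensity score $\pi$, the representer is $\alpha_P=D/\pi-(1-D)/(1-\pi)$.

**Example 3.2 (Heterogeneous elasticity).** Let $D$ be log price and $m(W,\gamma)=\partial_D\gamma(D,V,X)$. In the regression case, $-\alpha_P$ is the derivative in $D$ of the log conditional density of $D$. If price is endogenous, then $W_2$ contains an instrument in place of $D$, and both nuisances solve inverse problems.

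The learners $\hat\gamma\in\Gamma$ and $\hat\alpha$ are trained on separate data, and we treat them as fixed. The pseudo outcome and its conditional bias are
$$
\tilde Y=m(W,\hat\gamma)+\hat\alpha(W_2)\{Y-\hat\gamma(W_1)\},\qquad b_P(v)=E(\tilde Y\mid V=v)-\theta_P(v).
$$
Let $H(s,L)$ be the Hölder ball on $[0,1]^d$. Its members have derivatives of orders $0,\dots,\lceil s\rceil-1$ bounded by $L$, and the highest of these are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$.

**Assumption 3.1 (Regularity).** $|\tilde Y|\le B$, the density $f$ of $V$ satisfies $F^{-1}\le f\le F$, and $\theta_P\in H(s,L)$.

**Definition 3.1 (Local mean square error).** Write
$$
\mathcal R_\gamma(v)=E\{(\hat\gamma-\gamma_P)^2\mid V=v\},\qquad \mathcal P_\gamma(v)=E[\{E(\hat\gamma-\gamma_P\mid W_2)\}^2\mid V=v].
$$
Define $\mathcal R_\alpha$ and $\mathcal P_\alpha$ in the same way, projecting on $W_1$. For $\kappa\in[0,1]$, write
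$$
\|g\|_\kappa=E|g(V)|\vee\kappa\|g\|_\infty .
$$

At $\kappa=0$, the quantity $\|\mathcal R_\gamma\|_\kappa$ is the mean square error of [9]. At $\kappa=1$ it is a rate that is uniform in $v$. Intermediate values limit how much of the error can concentrate near one value of $v$.

The equations defining the nuisances give $b_P=-E\{(\hat\gamma-\gamma_P)(\hat\alpha-\alpha_P)\mid V\}$. By iterated expectations and Cauchy–Schwarz,
$$
\|b_P\|_\kappa^2\le \|\mathcal P_\gamma\|_\kappa\|\mathcal R_\alpha\|_\kappa\wedge\|\mathcal R_\gamma\|_\kappa\|\mathcal P_\alpha\|_\kappa . \tag{2}
$$
This is a conditional form of the double robustness to ill posedness in [9].

**Definition 3.2 (White noise).** $Q(\mu,\varsigma)$ is the law of the process $Z(\chi)=\int\chi\mu+n^{-1/2}\int\chi\varsigma\,d\mathbb W$, indexed by $\chi\in\mathbb L_2([0,1]^d)$. We identify $Z$ with its values on a fixed orthonormal basis.

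Adding independent noise turns $Q(\mu,\varsigma)$ into $Q(\mu,\varsigma')$ for any $\varsigma'\ge\varsigma$. We write $\mathrm{TV}$ for total variation distance.

## 4 Algorithm

Fix a tolerance $\epsilon\in(0,1/8)$. Choose a finite dimensional space of bounded functions on $[0,1]^d$ that contains the polynomials of degree below $s$, and whose orthonormal basis $p(v)\in\mathbb R^J$ satisfies
$$
\sup_v\int|p(v)\cdot p(v')|\,dv'\le1+\epsilon. \tag{3}
$$
Appendix A constructs such a space. Condition (3) keeps projection from enlarging the bias.

Partition $[0,1]^d$ into cubes $A_j$ of side $h$. Let $p_j$ be $p$ composed with the affine map from $A_j$ to $[0,1]^d$, extended by zero. Let $\Pi$ be the Lebesgue orthogonal projection onto the span of the coordinates of all the $p_j$.

With $\phi$ the standard Gaussian density on $\mathbb R^J$, define
$$
q(y;x_1,\dots,x_N)=\prod_{i=1}^N(1-x_i\cdot\nabla)\,\phi(y).
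$$
This function is a polynomial times $\phi$. It integrates to one but can be negative. Write $q_+$ and $q_-$ for its positive and negative parts.

**Algorithm 4.1 (Debiased white noise).** Fix a batch size $\ell$. Carry out steps 1–3 in each cube $A_j$.

1. Split the observations with $V_i\in A_j$ into $k$ consecutive batches of size $\ell$, discarding the remainder. In each batch, compute the least squares coefficient $\hat\beta$ of $\tilde Y$ on $p_j(V)$. Set $\hat\beta=0$ if the average Gram matrix has an eigenvalue below $1/(2F^2)$. Denote the $k$ values of $\ell^{1/2}\hat\beta$ by $X_1,\dots,X_k$.
2. Let $k_0=\lceil\epsilon k\rceil$ and $k_1=(1-3\epsilon)k$. Let $\bar X$ and $\bar\Sigma$ be the empirical mean and covariance of $X_1,\dots,X_{k_0}$. Set $\rho^2=(\|\bar\Sigma\|_{\rm op}+\epsilon)/(1-2\epsilon)$ and $x_i=(X_{k_0+i}-\bar X)/(\rho k_1^{1/2})$.
3. Draw $N$ from the Poisson law with mean $k_1$, capped at $k-k_0$. Draw $y$ with density proportional to $q_+(y;x_1,\dots,x_N)$. Set
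$$
\check\beta_j=\ell^{-1/2}(\bar X+\rho k_1^{-1/2}y),\qquad \hat\varsigma^2=nh^d\rho^2/(\ell k_1)\ \text{ on }A_j .
$$
If $k=0$, set $\check\beta_j=0$ and $\hat\varsigma=1$ instead.
4. With a fresh white noise $\mathbb W$, report $\hat\varsigma$ and
$$
Z(\chi)=\sum_j\int\chi\,p_j\cdot\check\beta_j+n^{-1/2}\int\hat\varsigma\,(\chi-\Pi\chi)\,d\mathbb W .
$$

Step 1 handles the unknown density of $V$. Step 3 removes the unknown skewness and higher cumulants, at the cost of an increase in variance of order $\epsilon$.

## 5 Validity and optimality

We first show that the output is white noise, however poor the learners are. In Theorem 5.1, the constants $c,C>0$ depend only on $(d,s,L,B,F,\epsilon)$ and the basis $p$.

**Theorem 5.1 (Finite sample white noise approximation).** Suppose Assumption 3.1 holds. There are nonrandom functions $a_h,b_h$ satisfying
$$
\|a_h\|_\infty\le C(h^s+e^{-c\ell}),\qquad \sup_{A_j}|b_h|\le C\,E\{|b_P(V)|\mid V\in A_j\}\quad\text{for all }j,
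$$
with the following property. If $Z^*$ has law $Q(\theta_P+b_h+a_h,\hat\varsigma)$ given $\hat\varsigma$, then
$$
\mathrm{TV}\{(\hat\varsigma,Z),(\hat\varsigma,Z^*)\}\le\Delta=Ch^{-d}\exp(-c\,nh^d/\ell^3).
$$
If $\|b_P\|_\kappa\le\delta$, then the drift of $Z^*$ may be replaced by $\theta_P$ after adding to $\Delta$ the term
$$
Cn^{1/2}\{h^s+e^{-c\ell}+\delta\,(h^{-d}\wedge\kappa^{-1})^{1/2}\}.
$$

**Theorem 5.2 (Size of the drift and of the noise).** Consider a sequence of laws and learners satisfying Assumption 3.1 with a fixed continuous $f$. Let $h\to0$, let $nh^d$ grow at least as a power of $n$, and let $\ell=\lceil\log^2n\rceil$. Then, uniformly in $\kappa$,
$$
\|b_h\|_\kappa\le\{1+\epsilon+o(1)\}\|b_P\|_\kappa .
$$
Suppose also that $\|b_P\|_\infty\to0$ and that $\mathrm{var}(\tilde Y\mid V=v)\le\sigma^2(v)+o(1)$ uniformly in $v$, for a continuous $\sigma$. Then, with probability tending to one,
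$$
\hat\varsigma^2\le\frac{\sigma^2+3\epsilon}{(1-5\epsilon)f}\quad\text{on }[0,1]^d .
$$

Together with (2), these theorems reduce regression and instrumental variable problems to (1). We next show that, for regression, the reduction loses nothing. As in [2, 15], we center the model at a law for which the learners are correct. We require that each nuisance can be perturbed separately, in a common direction $\xi$.

**Assumption 5.1 (Reference law).** We are in the regression case. The fixed law $P_0$ has nuisances $(\hat\gamma,\hat\alpha)$ and curve $\theta_0$, and it satisfies Assumption 3.1. The functions $f$ and $\sigma^2(v)=\mathrm{var}_0(\tilde Y\mid V=v)$ are continuous and positive. Put $S_0=\{\tilde Y-\theta_0(V)\}/\sigma^2(V)$.

1. Under $P_0$, some coordinate $U$ of $W$ is uniform on $[0,1]$ and independent of the rest of $O$. Neither $V$, nor $\tilde Y$, nor the functions $S,\xi,\gamma_\tau,\alpha_\tau$ below depend on $U$.
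2. There are bounded functions $S_1(O),S_2(O),\xi(W)$ with $E_0(S\mid V)=0$ for $S=(S_0,S_1,S_2)$, and with $E_0(\xi^2\mid V)=1$.
3. For $\tau=(\tau_0,\tau_1,\tau_2)$ in a ball around zero, there are measurable functions $\gamma_\tau(w),\alpha_\tau(w)$, continuous in $\tau$, such that
$$
|\gamma_\tau-\hat\gamma-\tau_1\xi|\le C(|\tau_0|+|\tau_1||\tau|),\qquad |\alpha_\tau-\hat\alpha-\tau_2\xi|\le C(|\tau_0|+|\tau_2||\tau|).
$$
For every measurable $\tau(v,u)$ with values in this ball, the law $\{1+\tau(V,U)\cdot S\}P_0$ has nuisances $\gamma_{\tau(v,u)}(w)$ and $\alpha_{\tau(v,u)}(w)$.

Condition 1 says that one covariate is pure noise at $P_0$. In Example 3.1, conditions 2 and 3 follow from bounded outcomes, strict overlap, and conditional variance bounded away from zero. Appendix A verifies them for both examples.

**Assumption 5.2 (Rates).** The positive sequences $r_\gamma$, $r_\alpha$ and $\kappa\le1$, and the nonempty sets $\Theta_n\subset H(s,L)$, satisfy the following, where $\delta=(r_\gamma r_\alpha)^{1/2}$.

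1. $\iota=\{(r_\gamma\vee r_\alpha)/\kappa\}^{1/2}\to0$.
2. $\sup_{\theta\in\Theta_n}\|(\theta-\theta_0)^2\|_\kappa=o(r_\gamma\wedge r_\alpha)$.
3. $n^{-s'/d}=O(\delta\vee n^{-1/2})$ for some $s'\in(0,s)$.

Condition 1 is consistency uniformly in $v$, at an arbitrarily slow rate. Condition 2 localizes the low dimensional curve more tightly than the nuisances, and it is needed only for lower bounds. Condition 3 holds at all learning rates if $s>d/2$. It holds at any smoothness if the learners are slow enough.

**Definition 5.1 (Black box model).** $\mathcal M_n$ consists of the laws $P$, with their nuisances, under which $V$ has density $f$, $|\tilde Y|\le B$, $\mathrm{var}(\tilde Y\mid V)\le\sigma^2(V)+\iota$, and
$$
\theta_P\in\Theta_n,\qquad\|\mathcal R_\gamma\|_\kappa\le r_\gamma,\qquad\|\mathcal R_\alpha\|_\kappa\le r_\alpha .
$$

We now state the main result.

**Theorem 5.3 (Limit experiment).** Suppose Assumptions 5.1 and 5.2 hold. Put $\varsigma=\sigma f^{-1/2}$ and fix $\eta\in(0,1)$. There are Markov kernels $\mathsf K_n,\mathsf K_n'$ and numbers $e_n\to0$ such that:

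1. For every $P\in\mathcal M_n$, there is a $b$ with $\|b\|_\kappa\le(1+\eta)\delta$ and
$$
\mathrm{TV}[\mathsf K_nP^n,\;Q\{\theta_P+b,(1+\eta)\varsigma\}]\le e_n .
$$
2. For every $\theta\in\Theta_n$ and every $b$ with $\|b\|_\kappa\le(1-\eta)\delta$, there is a finite mixture $\bar P$ of laws $P^n$, each with $P\in\mathcal M_n$ and $\theta_P=\theta$, such that
$$
\mathrm{TV}[\mathsf K_n'Q\{\theta+b,(1-\eta)\varsigma\},\;\bar P]\le e_n .
$$

Consequently, take any loss in $[0,1]$ that depends on the curve and the decision, and possibly on $n$. Let $R_n$ be its minimax risk over $\mathcal M_n$, allowing randomized rules. Let $G_n(t)$ be its minimax risk given an observation from $Q(\theta+b,t\varsigma)$, over $\theta\in\Theta_n$ and $\|b\|_\kappa\le t\delta$. Then
$$
G_n(1-\eta)-e_n\le R_n\le G_n(1+\eta)+e_n .
$$

The kernel $\mathsf K_n$ is Algorithm 4.1 followed by added noise, so it uses the sample only through $(V_i,\tilde Y_i)$. The theorem allows $n^{1/2}\delta$ to diverge. The next result determines when the drift can be discarded.

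**Corollary 5.1 (Sharp learning rate condition).** Suppose Assumptions 5.1 and 5.2 hold with $s>d/2$. Suppose $\Theta_n$ contains $\theta_0+g$ for every $g\in H(s,1)$ with $\|g\|_\infty\le n^{-1/2}$. The following are equivalent.

1. $n\,r_\gamma r_\alpha\,(n^{d/(2s)}\wedge\kappa^{-1})\to0$.
2. For every $\eta>0$, some kernels map $P^n$ to $Q\{\theta_P,(1+\eta)\varsigma\}$ with total variation error tending to zero uniformly on $\mathcal M_n$.
3. Some kernels do the same for $Q(\theta_P,C_0)$, for some constant $C_0>0$.

With uniform rates, $\kappa=1$, the usual product condition for one global functional delivers the whole curve. With $\kappa\le n^{-d/(2s)}$, the condition is $n^{1+d/(2s)}r_\gamma r_\alpha\to0$. For $d=1$, this is the local product condition of [9] at bandwidth $n^{-1/(2s)}$, and no algorithm avoids it.

Under these conditions, take $b=0$ in part 2 of Theorem 5.3. The minimax risk then lies between those of pure white noise at levels $(1\pm\eta)\varsigma$, up to $o(1)$. In this sense $\sigma^2/f$ is the efficiency bound for local functionals.

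We close with two applications.

**Example 5.1 (Welfare without a margin condition).** Let $d=1$ and $s>1/2$. In white noise with a known constant level, $\int|\theta|$ can be estimated with root mean square error $O\{(n\log n)^{-s/(2s+1)}\}$ uniformly on $H(s,L)$; see [19] and [14, Corollary 3.1]. Suppose the hypotheses of Theorem 5.2 hold, and that $\|b_P\|_\kappa\le\delta$ with $n\delta^2(n^{1/(2s)}\wedge\kappa^{-1})\to0$. Theorems 5.1 and 5.2 then give the same rate, in probability, for
$$
\int\max(\theta_P,0)=\tfrac12\int(|\theta_P|+\theta_P).
$$
In Example 3.1 with uniform $V$, this is the gain from the best treatment rule based on $V$.

**Example 5.2 (Exact local inference when the bias matters).** Let $d=1$, $s\in(1/2,1]$, $f=1$, $\theta_0=0$, and let $\sigma$ be constant. Fix $v_0\in(0,1)$ and $a>a'>0$. With $u_n=n^{-s/(2s+1)}$, put
$$
g(v)=(au_n-|v-v_0|^s)_+,\qquad w=g\wedge a'u_n,\qquad\delta=\int(g-w),\qquad z=n^{1/2}\|w\|_2/\sigma .
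$$
For large $n$, $z$ is constant and $\delta\asymp n^{-(s+1)/(2s+1)}$. Take $r_\gamma=r_\alpha=\delta$, $\kappa=\delta/(au_n)$, and $\Theta_n=\{\theta\in H(s,1):\|\theta^2\|_\kappa\le\delta/\log n\}$. Under Assumption 5.1,
$$
\inf_T\sup_{P\in\mathcal M_n}\max_{\pm}\ \mathrm{pr}[\pm\{T-\theta_P(v_0)\}\ge au_n]\to\Phi(-z).
$$

To see this, work in (1). The estimator $Z(w)/\int w$ has absolute bias at most
$$
\frac{\int w\,(au_n-g)+a'u_n\delta}{\int w}=au_n-\frac{\int w^2}{\int w},
$$
which is $z$ standard deviations below $au_n$. Conversely, the pairs $(\theta,b)=\pm(g,w-g)$ are allowed and have drifts $\pm w$. No test between them has both errors below $\Phi(-z)$. Rescaling $(\sigma,\delta)$ by $1\pm\eta$ changes both bounds by $O(\eta)$, so the kernels of Theorem 5.3 give the claim.

The optimal weighting $w$ has a flat top, whose width is set by the learning rates.

**Scope.** The results assume a bounded pseudo outcome and a separate training sample; we do not analyze cross fitting. For instrumental variable problems, we prove the reduction to (1) but not its converse.

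## A Verification of conditions

### A.1 The local space

Let $\mathcal A$ be the polynomials of degree below $s$. Let $\mathcal C_M$ be the step functions on the grid of side $1/M$, with projection $\Pi_M$. Take the space $\mathcal A\oplus(\mathcal C_M\cap\mathcal A^\perp)$.

A step function is orthogonal to $\mathcal A$ exactly when it is orthogonal to $\Pi_M\mathcal A$. The projection onto our space is therefore
$$
\Pi_M+(\Pi_{\mathcal A}-\Pi_{\Pi_M\mathcal A}).
$$
The kernel of $\Pi_M$ is nonnegative and integrates to one. As $M\to\infty$, the image under $\Pi_M$ of a basis of $\mathcal A$ converges uniformly to that basis, so the kernel of the second term tends uniformly to zero. Hence (3) holds for large $M$.

### A.2 The reference law

Suppose $Y$, $\hat\alpha$ and $m(W,\hat\gamma)$ are bounded, and $\varrho(W)=\mathrm{var}_0(Y\mid W)$ is bounded away from zero. Put $A=\{m(W,\hat\gamma)-\theta_0(V)\}/\sigma^2(V)$. Take $S_1=\xi(Y-\hat\gamma)/\varrho$, and let $S_2$ depend only on $W$. Under the tilted law, the regression is
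$$
\gamma_\tau=\hat\gamma+\frac{\tau_0\hat\alpha\varrho/\sigma^2+\tau_1\xi}{1+\tau_0A+\tau_2S_2},
$$
which satisfies the required bound. It remains to choose $S_2$ and $\xi$. Below, $c(V)>0$ is chosen so that $E_0(\xi^2\mid V)=1$.

In Example 3.1, take $S_2=c(V)(D-\pi)$. The tilted propensity score is $\pi+\tau_2c(V)\pi(1-\pi)/(1+\tau_0A)$. Expanding the representer gives the required bound with
$$
\xi=-c(V)\{D(1-\pi)/\pi+(1-D)\pi/(1-\pi)\}.
$$

In the regression case of Example 3.2, let $D$ have a positive differentiable conditional density on $\mathbb R$, with $E_0(|D|\mid V)$ bounded. Let $\Gamma$ be the bounded functions with bounded derivative in $D$, and suppose $\hat\alpha,\varrho,\partial_D\hat\gamma\in\Gamma$. Take $S_2=c(V)\{E_0(\tanh D\mid V)-\tanh D\}$. Then
$$
\alpha_\tau=\hat\alpha-\partial_D\log(1+\tau_0A+\tau_2S_2),
$$
and the bound holds with $\xi=c(V)\,\mathrm{sech}^2D$.

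## B The signed kernel

We record two identities. First, if a signed density $q$ integrates to one, then
$$
\tfrac12\Big\|\frac{q_+}{\int q_+}-q\Big\|_1=\int q_- . \tag{4}
$$
Second, $e^{\lambda\cdot y}(1-x\cdot\nabla)u=(1+\lambda\cdot x-x\cdot\nabla)(e^{\lambda\cdot y}u)$ for smooth $u$. If every $1+\lambda\cdot x_i$ is positive, it follows that
$$
e^{\lambda\cdot y-|\lambda|^2/2}q(y;x)=\prod_i(1+\lambda\cdot x_i)\;q(y-\lambda;\tilde x),\qquad\tilde x_i=\frac{x_i}{1+\lambda\cdot x_i}. \tag{5}
$$

**Lemma B.1 (Negative mass).** Fix $\epsilon\in(0,1/4]$. Let $x_1,x_2,\dots$ be independent and identically distributed in $\mathbb R^J$, with $|x_i|\le\bar x$ and $kE(x_1x_1^\top)\preceq(1-2\epsilon)I$. Let $N$ equal $k$, or be an independent Poisson variable with mean $k$. Write $q(y)=q(y;x_1,\dots,x_N)$ and $\nu=kE(x_1)$. Then
$$
E\int q_-\le C\exp(-c/\bar x^2),
$$
where $c,C$ depend only on $(J,\epsilon)$. In the Poisson case, $E\{q(y)\}=\phi(y-\nu)$.

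*Proof.*

1. **Second moment.** For any $\lambda\in\mathbb R^J$, write $z=\lambda+it$ and use the bilinear dot product. Then
$$
q(y)=(2\pi)^{-J}\int\exp(-z\cdot y+z\cdot z/2)\prod_{l\le N}(1+z\cdot x_l)\,dt. \tag{6}
$$
This is Fourier inversion when $N=0$, and the general case follows by differentiating in $y$. By hypothesis,
$$
E|1+z\cdot x_1|^2\le1+u/k,\qquad u=2\lambda\cdot\nu+(1-2\epsilon)(|\lambda|^2+|t|^2).
$$
For either choice of $N$, the product in (6) therefore has mean square modulus at most $e^u$. Minkowski's inequality with $\lambda=(y-\nu)/2$ gives
$$
[E\{q(y)^2\}]^{1/2}\le(2\pi)^{-J}\int e^{-\lambda\cdot(y-\nu)+|\lambda|^2-\epsilon|t|^2}dt=Ce^{-|y-\nu|^2/4}. \tag{7}
$$
In the Poisson case the product has mean $e^{z\cdot\nu}$, so Fubini's theorem gives $E\{q(y)\}=\phi(y-\nu)$. By (7), $E\int q_-\le C$, so we may assume that $\bar x$ is small.

2. **Saddle point.** Suppose that
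$$
\sum_lx_lx_l^\top\preceq(1-\epsilon)I,\qquad\Big|y-\sum_lx_l\Big|<\frac{\epsilon^2}{16\bar x}. \tag{8}
$$
On the ball $|\lambda|\le R=\epsilon/(4\bar x)$, consider
$$
\Psi(\lambda)=-\lambda\cdot y+|\lambda|^2/2+\sum_l\log(1+\lambda\cdot x_l).
$$
Its Hessian is $I-\sum\tilde x_l\tilde x_l^\top\succeq(\epsilon/2)I$, because $(1-\epsilon)/(1-\epsilon/4)^2\le1-\epsilon/2$. On the boundary of the ball,
$$
\Psi(\lambda)\ge-R\Big|y-\sum x_l\Big|+\epsilon R^2/4>0=\Psi(0).
$$
Hence $\Psi$ has an interior minimizer $\lambda$, at which $y-\lambda=\sum\tilde x_l$.

3. **Positivity.** By (5) and (6), $q(y)$ has the sign of
$$
\int e^{-|t|^2/2}\prod_l(1+it\cdot\tilde x_l)e^{-it\cdot\tilde x_l}\,dt .
$$
The modulus of the integrand lies between $e^{-|t|^2/2}$ and $e^{-\epsilon|t|^2/4}$. Its phase is $\sum_l\{\arctan(t\cdot\tilde x_l)-t\cdot\tilde x_l\}$, which is at most $\sum_l|t\cdot\tilde x_l|^3/3\le\bar x|t|^3/2$ in absolute value. Since $\cos u\ge1-u^2/2$, the integral is at least
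$$
\int e^{-|t|^2/2}dt-\frac{\bar x^2}{8}\int|t|^6e^{-\epsilon|t|^2/4}dt .
$$
This is positive for small $\bar x$. Thus (8) implies $q(y)>0$.

4. **Concentration.** For either choice of $N$, Bernstein's inequality for summands with $|\zeta_l|\le u$ and $kE(\zeta_1^2)\le w$ gives
$$
\mathrm{pr}\Big\{\Big|\sum_{l\le N}\zeta_l-kE(\zeta_1)\Big|>r\Big\}\le2\exp\Big(-\frac{r^2}{2w+2ur}\Big).
$$
Apply it to the entries of $x_lx_l^\top$ with $u=w=\bar x^2$ and $r=\epsilon/J$. Apply it also to the coordinates of $x_l$ with $u=\bar x$, $w=1$ and $r=\epsilon^2/(32J^{1/2}\bar x)$. Whenever $|y-\nu|<\epsilon^2/(32\bar x)$, condition (8) therefore fails with probability at most $Ce^{-c/\bar x^2}$.

5. **Conclusion.** By Cauchy–Schwarz and (7),
$$
E\int q_-\le C\int e^{-|y-\nu|^2/4}[\mathrm{pr}\{q(y)<0\}]^{1/2}dy.
$$
Use step 4 on $|y-\nu|<\epsilon^2/(32\bar x)$, and the Gaussian tail elsewhere. ∎

**Lemma B.2 (One cube).** Let $X_1,\dots,X_k$ be independent and identically distributed, with mean $\mu$, covariance $\Sigma$, and $|X_i|\le M$ for some $M\ge1$. Run steps 2 and 3 of Algorithm 4.1, and let $\mathcal N$ be an independent standard Gaussian vector. Then
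$$
\mathrm{TV}\{(\rho,\bar X+\rho k_1^{-1/2}y),(\rho,\mu+\rho k_1^{-1/2}\mathcal N)\}\le Ce^{-ck/M^4}.
$$
Moreover, $\rho^2\le(\|\Sigma\|_{\rm op}+2\epsilon)/(1-2\epsilon)$ with probability at least $1-Ce^{-ck/M^4}$.

*Proof.* By Hoeffding's inequality, outside an event of probability $Ce^{-ck/M^4}$,
$$
\Big\|k_0^{-1}\sum_{i\le k_0}(X_i-\mu)(X_i-\mu)^\top-\Sigma\Big\|_{\rm op}\le\epsilon/2,\qquad|\bar X-\mu|^2\le\epsilon/4 .
$$
These inequalities give the bound on $\rho$. They also give $\Sigma+(\bar X-\mu)(\bar X-\mu)^\top\preceq\bar\Sigma+\epsilon I$.

The cap on $N$ binds with probability at most $Ce^{-ck}$. At that cost, we may extend the sequence $(X_i)$ and remove the cap. Conditional on $X_1,\dots,X_{k_0}$ satisfying the display, Lemma B.1 applies with Poisson mean $k_1$ and
$$
\bar x=2M(\epsilon k_1)^{-1/2},\qquad\nu=k_1^{1/2}(\mu-\bar X)/\rho.
$$
By (4), the conditional law of $y$ is within $Ce^{-ck/M^2}$ of the law of $\nu+\mathcal N$. ∎

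## C Proof of main results

### C.1 From data to white noise

*Proof of Theorem 5.1.*

1. **Conditioning.** Condition on the cube to which each observation belongs. The batches are then independent, and identically distributed within each cube. Outside an event of probability $2h^{-d}e^{-cnh^d}$, every cube count lies in $[nh^d/(2F),2Fnh^d]$. We may assume that $nh^d/\ell^3$ is large, since otherwise the claim is trivial. On the event just described, $k\ge cnh^d/\ell$ and $\hat\varsigma^2\ge\epsilon/(2F)$ in every cube.

2. **Gaussian coefficients.** We have $|X_i|\le C\ell^{1/2}$. Let $\beta_j$ be the mean of $\hat\beta$ in cube $j$, which does not depend on the counts. Apply Lemma B.2 in each cube. At total cost $\Delta$, we may take the $\check\beta_j$ to be independent Gaussian vectors given $\hat\varsigma$, with means $\beta_j$ and covariances $\hat\varsigma^2I/(nh^d)$.

   This is the law of the vectors $h^{-d}Z(p_j)$ under $Q(\mu,\hat\varsigma)$, where $\mu=\sum_jp_j\cdot\beta_j$. Since $\hat\varsigma$ is constant on cubes, step 4 of the algorithm supplies the independent orthogonal component.

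3. **Drift.** For one batch in $A_j$, let $\hat G$ be the average Gram matrix and $\mathcal E$ the event that it passes the eigenvalue check. Let $G^-=\hat G^{-1}$ on $\mathcal E$ and $G^-=0$ otherwise. Since $G=E(\hat G)\succeq F^{-2}I$, Hoeffding's inequality gives $\mathrm{pr}(\mathcal E^c)\le Ce^{-c\ell}$.

   By Taylor's theorem, $\theta_P=p_j\cdot\beta^*+r_0$ on $A_j$, with $|\beta^*|\le C$ and $|r_0|\le Ch^s$. If $V_1$ is the first covariate in the batch, exchangeability gives
$$
\beta_j=\mathrm{pr}(\mathcal E)\beta^*+E\{G^-p_j(V_1)r_0(V_1)\}+E\{G^-p_j(V_1)b_P(V_1)\}.
$$
On $A_j$, define
$$
b_h=p_j\cdot E\{G^-p_j(V_1)b_P(V_1)\},\qquad a_h=\mu-\theta_P-b_h. \tag{9}
$$
Both stated bounds follow because $G^-$ and $p_j$ are bounded.

4. **Change of drift.** We have $\mathrm{TV}\{Q(\mu,\hat\varsigma),Q(\theta_P,\hat\varsigma)\}\le n^{1/2}\|(\mu-\theta_P)/\hat\varsigma\|_2$. The last claim follows from the lower bound on $\hat\varsigma$ and
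$$
\|b_h\|_2^2\le\|b_h\|_\infty\int|b_h|\le C\delta^2(h^{-d}\wedge\kappa^{-1}).\qquad∎
$$

*Proof of Theorem 5.2.* All remainders below are uniform over cubes.

1. **Drift.** By uniform continuity, $f$ is constant on each cube up to a factor $1+o(1)$, so $G\to I$. Since $G^-$ is bounded and $\ell\to\infty$, we have $E(G^-\mid V_1=v')\to I$ uniformly in $v'$. By (9),
$$
b_h(v)=h^{-d}\int_{A_j}\{p_j(v)\cdot p_j(v')+o(1)\}\,b_P(v')\,dv'\qquad(v\in A_j).
$$
By (3) and symmetry, this operator enlarges both $E|b_P(V)|$ and $\|b_P\|_\infty$ by a factor of at most $1+\epsilon+o(1)$. The same argument applies to $\Pi$.

2. **Batch variance.** Let $r=\tilde Y-p_j(V)\cdot\beta^*$, and let $\bar r$ be the batch average of $p_j(V)r$. Then
$$
\hat\beta-\beta^*=G^{-1}\bar r+(G^--G^{-1})\bar r-1_{\mathcal E^c}\beta^* .
$$
Given the values of $V$ in the batch, the mean of $|\bar r|^2$ is at most $C/\ell+C(h^s+\|b_P\|_\infty)^2=o(1)$. Also $E\|G^--G^{-1}\|_{\rm op}^2\le C/\ell$. The last two terms therefore have mean square $o(1/\ell)$.

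   The first term has covariance at most $\ell^{-1}\sup_{A_j}E(r^2\mid V)\,G^{-1}$. Hence $\|\mathrm{cov}(X_1)\|_{\rm op}\le\sigma^2(v)+o(1)$ for $v\in A_j$.

3. **Noise level.** By Bernstein's inequality, with probability tending to one, $\ell k_1/(nh^d)=(1-3\epsilon)f(v)+o(1)$ in every cube. Combine this with the bound on $\rho$ in Lemma B.2 and a union bound. ∎

### C.2 From white noise to data

For $g$ with small supremum norm, let $L_g=\{1+g(V)S_0\}P_0$. Under $L_g$, the density of $V$ is $f$ and $E(\tilde Y\mid V)=\theta_0+g$. We first simulate samples from this family. We then express those samples as mixtures over the black box model. From here on, constants may also depend on $P_0$ and $\eta$.

**Proposition C.1 (Simulation).** Suppose Assumption 5.1 holds, $h$ is as in Theorem 5.2, and $\iota\to0$. For fixed $\eta\in(0,1)$, there are kernels that map $Q\{\theta_0+g,(1-\eta)\varsigma\}$ to within $o(1)$ of $L_{\Pi g}^n$ in total variation, uniformly over $\|g\|_\infty\le\iota$.

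*Proof.*

1. **Reduction to one cube.** Pick $v_j\in A_j$. For large $n$, we can add noise to make the level on $A_j$ equal to $\varsigma_j=(1-\eta/2)\varsigma(v_j)$. Subtract $\theta_0$ and standardize the coefficients on $p_j$. This gives independent vectors $y_j$ with densities $\phi(y-\lambda_j)$, where on $A_j$
$$
\Pi g(V)\,S_0=\lambda_j\cdot x(O),\qquad x(O)=\varsigma_j(nh^d)^{-1/2}p_j(V)S_0 .
$$
Draw $n$ independent cube labels with probabilities $P_0(V\in A_j)$. If cube $j$ receives $k$ labels, we must produce $k$ independent draws from $(1+\lambda_j\cdot x)P_{0j}$, where $P_{0j}=P_0(\cdot\mid V\in A_j)$.

   Under $P_{0j}$, $x$ has mean zero. With probability tending to one, the counts satisfy
$$
kE_{0j}(xx^\top)=(1-\eta/2)^2I+o(1)
$$
uniformly over cubes.

2. **Signed density.** Put $H(y;o_1,\dots,o_k)=q\{y;x(o_1),\dots,x(o_k)\}/\phi(y)$. This function is affine in each $x(o_i)$ and has constant term one, so it integrates to one against $P_{0j}^k$. Draw the $k$ observations from the density proportional to $H_+(y_j;\cdot)$ with respect to $P_{0j}^k$. Integrating (5) gives
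$$
\int H(y;o)\,\phi(y-\lambda_j)\,dy=\prod_i\{1+\lambda_j\cdot x(o_i)\},
$$
which is the desired density.

3. **Truncation error.** By (4) and then (5), the error in cube $j$ is at most
$$
\iint H_-(y;o)\,\phi(y-\lambda_j)\,dy\,dP_{0j}^k(o)=E\int q_-(y;\tilde x_1,\dots,\tilde x_k)\,dy .
$$
On the right, the observations are drawn from $(1+\lambda_j\cdot x)P_{0j}$. Since $\lambda_j\cdot x=o(1)$ uniformly, we have $|\tilde x_i|\le C(nh^d)^{-1/2}$ and $kE(\tilde x_1\tilde x_1^\top)\preceq(1-\eta/2)I$ for large $n$. Lemma B.1, with $N=k$ and tolerance $\eta/4$, bounds the error by $Ce^{-cnh^d}$. The sum over cubes tends to zero. ∎

**Proposition C.2 (Every drift is realized).** Suppose Assumptions 5.1 and 5.2 hold, and fix $\eta\in(0,1)$. For all large $n$, the following holds for every $\theta\in\Theta_n$ and every $b$ with $\|b\|_\kappa\le(1-\eta)\delta$. The law $L^n_{\theta-\theta_0+b}$ is a total variation limit of finite mixtures of laws $P^n$ with $P\in\mathcal M_n$ and $\theta_P=\theta$.

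*Proof.* All remainders are uniform in $\theta$, $b$ and $v$.

1. **Envelope.** Put $g=\theta-\theta_0+b$, $\lambda=(r_\gamma/r_\alpha)^{1/4}$ and $\Lambda=\lambda\vee\lambda^{-1}$. Then $r_\gamma=\lambda^2\delta$, $r_\alpha=\lambda^{-2}\delta$ and $\Lambda^2\delta/\kappa=\iota^2$. Since $\|b\|_\infty\le\delta/\kappa$, Assumption 5.2 gives
$$
\Lambda^2\|g^2\|_\kappa\le2\Lambda^2\|(\theta-\theta_0)^2\|_\kappa+2\iota^2\delta=o(\delta).
$$
Choose $M_n\to\infty$ so slowly that $M_n\Lambda^2\|g^2\|_\kappa=o(\delta)$. Define $\bar t(v)\ge0$ by
$$
\bar t^{\,2}=(1+\eta/2)|b|+M_n\Lambda^2g^2.
$$
For large $n$,
$$
\|\bar t^{\,2}\|_\kappa\le\{1-\eta/2+o(1)\}\delta,\qquad\Lambda\bar t\le\iota,\qquad|g|\le o(1)\,\bar t/\Lambda . \tag{10}
$$

2. **Matching the bias.** For $|t|\le\bar t(v)$, put $\tau_\pm=\{g(v),\,\pm\lambda|t|,\,\mp t/\lambda\}$. By (10), $\tau_\pm\to0$ uniformly. Assumption 5.1 and (10) give
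$$
\gamma_{\tau_\pm}-\hat\gamma=\lambda\{\pm|t|\xi+o(1)\bar t\},\qquad\alpha_{\tau_\pm}-\hat\alpha=\lambda^{-1}\{\mp t\xi+o(1)\bar t\}. \tag{11}
$$
Therefore
$$
\mathsf b(v,t)=-\frac12\sum_\pm E_0\{(1+\tau_\pm\cdot S)(\gamma_{\tau_\pm}-\hat\gamma)(\alpha_{\tau_\pm}-\hat\alpha)\mid V=v\}=t|t|+o(1)\bar t(v)^2 .
$$
This function is continuous in $t$. Since $\bar t^{\,2}\ge(1+\eta/2)|b|$, its values at $\pm\bar t(v)$ bracket $b(v)$. Let $t(v)$ be the smallest solution of $\mathsf b(v,t)=b(v)$ in $[-\bar t(v),\bar t(v)]$. This choice is measurable, and it defines functions $\tau_\pm(v)$.

3. **Laws in the model.** Split $[0,1]$ into $M$ equal intervals. Give one half of each interval the sign $+$ and the other half the sign $-$. For each of the $2^M$ resulting sign functions $\omega(u)$, define
$$
P_\omega=\{1+\tau_{\omega(U)}(V)\cdot S\}P_0 .
$$
Each sign has probability one half, so $b_{P_\omega}(v)=\mathsf b\{v,t(v)\}=b(v)$. For the same reason, $(V,\tilde Y)$ has the same law as under $L_g$. Hence
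$$
\theta_{P_\omega}=\theta_0+g-b=\theta,\qquad\mathrm{var}(\tilde Y\mid V)\le\sigma^2+C\|g\|_\infty\le\sigma^2+\iota .
$$
By (11), $\mathcal R_\gamma\le\{1+o(1)\}\lambda^2\bar t^{\,2}$ and $\mathcal R_\alpha\le\{1+o(1)\}\lambda^{-2}\bar t^{\,2}$. By (10), $P_\omega\in\mathcal M_n$ for large $n$, for every $M$ and $\omega$.

4. **Mixing.** Average $P_\omega^n$ uniformly over $\omega$. When $U_1,\dots,U_n$ lie in distinct intervals, the signs $\omega(U_i)$ are independent and symmetric. On that event, the mixture has density $\prod_i\{1+g(V_i)S_0(O_i)\}$ with respect to $P_0^n$. The complement has probability at most $n^2/M$ under both the mixture and $L_g^n$. Let $M\to\infty$. ∎

### C.3 Main argument

*Proof of Theorem 5.3.* Take $h\asymp n^{-(s+s')/(2sd)}$ and $\ell=\lceil\log^2n\rceil$. Then $nh^d$ grows as a power of $n$, $\Delta\to0$, and
$$
h^s+e^{-c\ell}=o(\delta\vee n^{-1/2}). \tag{12}
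$$
Choose $\epsilon<\eta/8$ so small that $(\sigma^2+3\epsilon)/(1-5\epsilon)\le(1+\eta)^2\sigma^2$.

1. **First kernel.** For $P\in\mathcal M_n$, (2) gives $\|b_P\|_\kappa\le\delta$, so $\|b_P\|_\infty\le\iota^2$. Theorems 5.1 and 5.2 apply along every sequence in $\mathcal M_n$, and hence uniformly. Run Algorithm 4.1 and, on the event $\hat\varsigma\le(1+\eta)\varsigma$, add noise to reach that level. The result is within $o(1)$ of $Q\{\theta_P+b_h+a_h,(1+\eta)\varsigma\}$, with $\|b_h\|_\kappa\le(1+\eta/2)\delta$.

   If $\delta\ge n^{-1/2}$, take $b=b_h+a_h$, which is allowed by (12). Otherwise take $b=b_h$. By (12), dropping $a_h$ then costs $o(1)$ in total variation.

2. **Second kernel.** Put $g=\theta-\theta_0+b$, so that $\|g\|_\infty=o(\iota)$. Proposition C.1 produces $L_{\Pi g}^n$ up to $o(1)$. Write $\Pi g=\theta-\theta_0+\Pi b+a$. Here $\|a\|_\infty\le Ch^s$, because $\Pi$ reproduces polynomials of degree below $s$. By step 1 of the proof of Theorem 5.2, $\|\Pi b\|_\kappa\le(1-\eta/2)\delta$.

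   If $\delta\ge n^{-1/2}$, apply Proposition C.2 to the drift $\Pi b+a$, with $\eta/4$ in place of $\eta$. Otherwise apply it to $\Pi b$. Dropping $a$ then costs $o(1)$, by the Hellinger bound $\mathrm{TV}(L_{g_1}^n,L_{g_2}^n)\le Cn^{1/2}\|g_1-g_2\|_\infty$.

3. **Risks.** Composing a white noise rule with $\mathsf K_n$ gives the upper bound on $R_n$. Composing a rule for the sample with $\mathsf K_n'$ gives the lower bound, because every component of $\bar P$ has the same curve $\theta$. ∎

### C.4 Corollary

*Proof of Corollary 5.1.* Suppose statement 1 holds. Let $hn^{1/(2s)}\to0$ so slowly that $n\delta^2(h^{-d}\wedge\kappa^{-1})\to0$ and $nh^d$ grows as a power of $n$. Theorems 5.1 and 5.2 give statement 2. Adding noise gives statement 3.

Now suppose that statement 3 holds, while $n\delta^2(n^{d/(2s)}\wedge\kappa^{-1})\ge c$ along a subsequence. We derive a contradiction along that subsequence.

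1. **Expansion.** Partition $[0,1]^d$ into $K=\lfloor n^{1/(2s)}\rfloor^d$ equal cubes. Fix a nonzero smooth $\chi$ with values in $[0,1]$, supported inside the unit cube, and let $\chi_j$ be its copy on cube $j$. With $Z$ the output of the kernel in statement 3, put
$$
\zeta_j=\mathrm{sign}\Big\{Z(\chi_j)-\int\chi_j\theta_0\Big\},\qquad T_j=(K/n)^{1/2}\sum_i\chi_j(V_i)S_0(O_i),\qquad\vartheta_j=E_0(T_j\zeta_j),
$$
where $\mathrm{sign}(0)=1$. For a set $\mathcal J$ of $N$ cubes, signs $\omega_j$ and $t\in(0,1]$, define
$$
g_\omega=t\Big(\frac K{nN}\Big)^{1/2}\sum_{j\in\mathcal J}\omega_j\chi_j,\qquad\Xi_\omega=\sin\Big(N^{-1/2}\sum_{j\in\mathcal J}\omega_j\zeta_j\Big).
$$
The likelihood ratio of $L^n_{g_\omega}$ to $P_0^n$ is $1+tN^{-1/2}\sum_{j\in\mathcal J}\omega_jT_j$ plus a remainder. With $x=E_0(g_\omega^2S_0^2)\le Ct^2/n$, the remainder has second moment $(1+x)^n-1-nx\le Ct^4$.

   Over uniform signs, $\Xi_\omega$ averages to zero, and $\omega_j\Xi_\omega$ averages to $\zeta_j\sin(N^{-1/2})\cos^{N-1}(N^{-1/2})$. Hence
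$$
\mathrm{ave}_\omega\,E_{g_\omega}(\Xi_\omega)=t\,c_N\,\frac1N\sum_{j\in\mathcal J}\vartheta_j+O(t^2), \tag{13}
$$
where $c_N=N^{1/2}\sin(N^{-1/2})\cos^{N-1}(N^{-1/2})$ is positive and tends to $e^{-1/2}$.

2. **The kernel transmits signal.** Take $N=K$. For small $t$, we have $g_\omega\in H(s,1)$ and $\|g_\omega\|_\infty\le n^{-1/2}$. By Proposition C.2 with $b=0$, the output under $L^n_{g_\omega}$ is within $o(1)$ of $Q(\theta_0+g_\omega,C_0)$.

   Under that Gaussian law, the $\omega_j\zeta_j$ are independent signs with a common mean $\mu_K$. It satisfies $K^{1/2}\mu_K\to c_*t$, where $c_*=(2/\pi)^{1/2}\|\chi\|_2/C_0$. The left side of (13) therefore converges to
$$
\lim_{K\to\infty}\mathrm{Im}\{\cos(K^{-1/2})+i\mu_K\sin(K^{-1/2})\}^K=e^{-1/2}\sin(c_*t).
$$
Letting $n\to\infty$ and then $t\to0$ shows that $K^{-1}\sum_j\vartheta_j\to c_*>0$.

3. **The kernel erases drift.** Take any $\mathcal J$ of size $N=\lceil\kappa K\rceil$. Since $N/K\ge\kappa$,
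$$
\|g_\omega\|_\kappa\le Ft\{N/(nK)\}^{1/2}\le Ft\{(\kappa+K^{-1})/n\}^{1/2}\le Ct\delta .
$$
For small $t$, Proposition C.2 applies with $\theta=\theta_0$ and $b=g_\omega$. The output is then within $o(1)$ of $Q(\theta_0,C_0)$, under which $\Xi_\omega$ has mean zero. So the left side of (13) is $o(1)$, uniformly in $\mathcal J$.

   Average over all sets $\mathcal J$ of size $N$, let $n\to\infty$, and then let $t\to0$. This gives $K^{-1}\sum_j\vartheta_j\to0$, contradicting step 2. ∎
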